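\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\begin{frontmatter}
\title{Sweep Complexity of Approximate Extremals in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many forward-backward sweeps are needed, in the worst case, to find a relaxed control that satisfies the Maximum Principle to within $\eps$. The problems have a fixed horizon, a free final state, and data with bounded, Lipschitz-continuous state derivatives. Computation between sweeps is not counted. If the unknown part of the data depends on $n\geq2$ linear functions of the state, the answer is $\eps^{-2n/(n+2)+o(1)}$. The upper bound is attained by a coarse global search followed by the Hamiltonian-based algorithm of Hale, Wardi, Jaleel and Egerstedt. The lower bound applies to every randomized method, already on systems with two modes and $2n+9$ states. For entirely unknown two-mode systems with $D\geq13$ states, the exponent lies between $2-8/(D-6)$ and $2-4/(D+2)$. Hence the exponent $2$ of the Hamiltonian-based algorithm cannot be replaced by a smaller one valid in all dimensions.
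\end{abstract}
\end{frontmatter}

\section{Introduction}

We study the control system and cost functional
\begin{equation}\label{sys}
\dot x=f(t,x,u),\quad x(0)=0,\qquad J=\int_0^1L(t,x,u)\,dt,
\end{equation}
where $x(t)\in\RR^D$ and $u(t)$ belongs to a compact subset $U$ of a Euclidean space. The final state is free, and $J$ is minimized over relaxed controls. When $U$ is finite, its points are the modes of a switched system.

A numerical method may know part of the data $h:=(f,L)$ in closed form and have to learn the rest by simulation. Accordingly we write
\begin{equation}\label{model}
h(t,x,u)=\Phi\big(t,x,u,W(t,P(t)x,u)\big),
\end{equation}
where $P(t)$ is an $n\times D$ matrix and $W$ takes values in a Euclidean space. The {\it model} $(D,U,\Phi,P)$ is known, $W$ is unknown, and $n$ is called the {\it rank} of the model. The {\it black-box model}, in which all the data are unknown, has $n=D$, $P=I$ and $W=h$.

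\begin{assumption}\label{ass}
The functions $h,\Phi,P,W$ are Borel measurable, and continuous in their arguments other than $t$.
(1). The function $h$ is differentiable in $x$, $|h(t,0,u)|\leq1$, $\|h_x\|\leq1$, and $h_x$ is $1$-Lipschitz in $x$.
(2). $\|P(t)\|\leq1$, $\Phi$ is $1$-Lipschitz in its last argument, and $W(t,v,u)$ has a derivative $W_v$ that is $1$-Lipschitz in $v$.
\end{assumption}
A function $W$ for which the assumption holds is an {\it instance} of the model.

Hale, Wardi, Jaleel and Egerstedt \cite{HWJE}, building on \cite{MP,Polak}, proposed an algorithm that integrates the state forwards and the costate backwards, and then moves towards a pointwise minimizer of the Hamiltonian. We call one such pair of integrations a {\it sweep}. Progress is measured by an optimality function $\theta\leq0$, which vanishes exactly at the controls satisfying the Maximum Principle. Their descent estimate yields $\theta\geq-\eps$ within $O(\eps^{-2})$ iterations. A switched system has few modes and a fixed number of states, and its cost accumulates along a trajectory. One may hope that a better method could exploit this structure. The following results show how much can be gained, under Assumption \ref{ass}.

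\begin{itemize}
\item Over all models of rank $n\geq2$, the worst-case number of sweeps needed to reach $\theta\geq-\eps$ is $\eps^{-2n/(n+2)+o(1)}$. The algorithm of \cite{HWJE} attains this exponent when its initial control comes from a coarse global search.
\item The lower bound holds for all randomized methods, on systems $\dot x=B(t)u$ with two modes and $2n+9$ states.
\item For the black-box model with two modes and $D\geq13$ states, the exponent lies between $2-8/(D-6)$ and $2-4/(D+2)$. Thus no bound $C(D)\eps^{-\kappa}$ with $\kappa<2$ holds for all $D$, however fast $C(D)$ grows.
\end{itemize}

The algorithm of \cite{HWJE} is a conditional gradient method \cite{FW}. For its rates under convexity or growth conditions see \cite{Dunn,KW}, and for the rate $\eps^{-2}$ on nonconvex programs see \cite{LJ}. The lower bounds of \cite{CT} concern globally optimal value functions in stochastic control, rather than extremals.

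The closest earlier work concerns stationary points of a function of $d$ variables with a Lipschitz gradient. Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved that order $\eps^{-2}$ evaluations are necessary when $d$ grows polynomially in $1/\eps$. For fixed $d$, Vavasis \cite{Vav} obtained the upper exponent $2d/(d+2)$, and Bubeck and Mikulincer \cite{BM} lowered it to $2(d-1)/(d+1)$. The fixed-dimensional lower bounds in \cite{Vav,BM,HZ} have exponent $1/2$, which is sharp in the plane. So the exponent of Vavasis is not optimal for static problems, whereas it turns out to be optimal for control problems of rank $n$. Our construction also gives every lower exponent below $2$ for static problems in dimension $O(\ln(1/\eps))$.

Several ideas are borrowed. Global search followed by local descent is due to Aldous \cite{Ald} and Vavasis \cite{Vav}. The optimistic search and its analysis follow the pattern of \cite{Shu,RVR}. Lower bounds from random instances go back to \cite{Yao}, and hidden data that are uncovered one piece at a time are used in \cite{CDHS}. The hierarchy of scales in Section 4 resembles Whitney's example \cite{Whi}.

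The results have three limitations. They count sweeps and not arithmetic operations. The hard problems depend on $\eps$. In the black-box model, the $1/D$ correction to the exponent is determined only up to a factor of about two.

Section 2 recalls the optimality function and the algorithm. Section 3 states the theorems and proves the upper bound, Section 4 proves the lower bound, and Section 5 concludes.

{\bf Notation:} $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ are the sum and maximum norms, and $\|\cdot\|$ is the operator norm. Superscripts on vectors denote coordinates.

\section{Review of Established Results}

The two estimates below are those of \cite[Section 3]{HWJE}. Short proofs are included because we need constants that are uniform under Assumption \ref{ass}.

\subsection{Relaxed Controls and the Optimality Function}

A relaxed control $\mu$ is a measurable map from $[0,1]$ to the probability measures on $U$ \cite{Warga}. Writing $\mu$ in place of $u$ in a function means integration against $\mu(t)$. With this convention, (\ref{sys}) defines the trajectory $x$ and the cost $J(\mu)$. Let $J^\star:=\inf J$. The Hamiltonian is $H=p^\top f+L$, and the costate solves $\dot p=-H_x(t,x,\mu,p)^\top$, $p(1)=0$. Gronwall's inequality gives $|x(t)|\leq2$ and $|p(t)|\leq2$. Define
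\[
\Delta(\mu,\nu):=\int_0^1\big(H(t,x,\nu,p)-H(t,x,\mu,p)\big)dt,\qquad
\theta(\mu):=\min_\nu\Delta(\mu,\nu),
\]
where $x$ and $p$ belong to $\mu$. Both $|J|$ and $|\theta|$ are bounded by absolute constants. We call $\mu$ an {\it $\eps$-extremal} if $\theta(\mu)\geq-\eps$.

\begin{proposition}\label{exp}
There is an absolute constant $C_0$ such that, for $\mu_\lambda:=\mu+\lambda(\nu-\mu)$ and $\lambda\in[0,1]$,
\[
|J(\mu_\lambda)-J(\mu)-\lambda\Delta(\mu,\nu)|\leq C_0\lambda^2.
\]
\end{proposition}
{\it Proof.} By Gronwall's inequality, the trajectory of $\mu_\lambda$ satisfies $|x_\lambda-x|=O(\lambda)$. Integrating $p^\top(\dot x_\lambda-\dot x)$ by parts gives
\begin{align*}
J(\mu_\lambda)-J(\mu)&=\int_0^1\big(H(t,x_\lambda,\mu,p)-H(t,x,\mu,p)-H_x(t,x,\mu,p)(x_\lambda-x)\big)dt\\
&\quad+\lambda\int_0^1\big(H(t,x_\lambda,\nu,p)-H(t,x_\lambda,\mu,p)\big)dt.
\end{align*}
The first integral is $O(\lambda^2)$ and the second is $\Delta(\mu,\nu)+O(\lambda)$. \hfill$\Box$

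\subsection{The Hamiltonian-based Algorithm}

Fix $\alpha,\beta,\eta\in(0,1)$. An iteration of \cite[Algorithm 3.3]{HWJE} chooses $\nu$ with $\Delta(\mu,\nu)\leq\eta\theta(\mu)$. It then moves to $\mu_\lambda$, where $\lambda$ is the largest of $1,\beta,\beta^2,\ldots$ satisfying
\[
J(\mu_\lambda)-J(\mu)\leq\alpha\eta\lambda\theta(\mu).
\]
We charge one sweep for each trial value of $\lambda$.

\begin{proposition}\label{desc}
For $\eps\leq1/2$, the algorithm started at $\mu$ reaches an $\eps$-extremal within
\[
C\big(1+(J(\mu)-J^\star)\eps^{-2}\big)\ln(1/\eps)
\]
sweeps, where $C$ depends only on $\alpha,\beta,\eta$.
\end{proposition}
{\it Proof.} By Proposition \ref{exp}, every trial value $\lambda\leq(1-\alpha)\eta|\theta|/C_0$ passes the test. While $\theta<-\eps$, an iteration therefore makes $O(\ln(1/\eps))$ trials and lowers $J$ by at least a constant times $\eps^2$. \hfill$\Box$

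\section{Sweep Complexity}

Assumption \ref{ass} is in force from now on. Formally, a sweep takes a relaxed control and returns its trajectory $x$. It also returns $h,h_x$ at $(t,x(t),u)$ and $W,W_v$ at $(t,P(t)x(t),u)$, for all $t$ and $u$. This determines $J$, $p$, $\theta$ and all minimizers of the Hamiltonian. A {\it method} knows the model and $\eps$. It chooses each sweep, and finally its output, as a measurable function of the earlier answers and of a random seed.

\begin{theorem}\label{up}
Let $n\geq2$ and $\eps\leq1/2$. For every model of rank $n$, Algorithm \ref{alg} below finds an $\eps$-extremal of every instance within
\[
C\eps^{-2n/(n+2)}\ln^2(1/\eps)
\]
sweeps, where $C$ depends only on $\alpha,\beta,\eta$.
\end{theorem}

\begin{theorem}\label{low}
Let $n\geq2$ and $\kappa<2n/(n+2)$. For every sufficiently small $\eps$ there are a model of rank $n$, with $D=2n+9$ and $U=\{-1,1\}$, and a probability distribution on its instances, such that every method using at most $\eps^{-\kappa}$ sweeps outputs an $\eps$-extremal with probability less than $1/2$. In these instances $f=B(t)u$ and $L=L(t,x)$ are infinitely differentiable.
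\end{theorem}

\begin{corollary}\label{bb}
Consider the black-box model with two modes and $D\geq13$ states. Let $Q_D(\eps)$ be the least number of sweeps with which some method finds an $\eps$-extremal of every instance with probability at least $1/2$. Then
\[
2-\frac8{D-6}\leq\liminf_{\eps\to0}\frac{\ln Q_D(\eps)}{\ln(1/\eps)}
\leq\limsup_{\eps\to0}\frac{\ln Q_D(\eps)}{\ln(1/\eps)}\leq2-\frac4{D+2}.
\]
\end{corollary}
{\it Proof.} The upper bound is Theorem \ref{up} with $n=D$. For the lower bound, apply Theorem \ref{low} with $n=\lfloor(D-9)/2\rfloor$, adding an idle state if necessary. A sweep in that model returns everything that a black-box sweep returns, and $n+2\geq(D-6)/2$. \hfill$\Box$

\medskip
Theorem \ref{low} is proved in Section 4. The method of Theorem \ref{up} is the following, where $J_{W'}$ denotes the cost functional of an instance $W'$.

\begin{algo}\label{alg}
Set $Q:=\lceil\eps^{-2n/(n+2)}\rceil$. Let $x_k$ denote the trajectory returned for $\mu_k$, and let $v_k(t):=P(t)x_k(t)$.

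Step 0: Sweep an arbitrary control $\mu_0$.

Step 1: For $k=1,\ldots,Q$, consider the instances $W'$ such that $(W',W'_v)=(W,W_v)$ at all points $(t,v_i(t),u)$ with $i<k$. Choose such an instance $W_k$ and a relaxed control $\mu_k$ for which $J_{W_k}(\mu_k)$ is within $1/Q$ of the infimum over all such pairs. Sweep $\mu_k$.

Step 2: Run the algorithm of Section 2.2 from the $\mu_k$ of least cost, until $\theta\geq-\eps$.
\end{algo}

Step 1 solves global optimization problems built from data already collected. These require no sweeps, but they may be computationally expensive.

\medskip
{\it Proof of Theorem \ref{up}.} Let $d_k(t):=\min_{i<k}|v_k(t)-v_i(t)|$. Taylor's formula gives $|W_k-W|\leq d_k(t)^2$ at $(t,v_k(t),u)$. Hence the data $h$ of the two instances differ by at most $d_k(t)^2$ along $x_k$. By Gronwall's inequality,
\[
|J(\mu_k)-J_{W_k}(\mu_k)|\leq4\int_0^1d_k^2\,dt.
\]
The true instance is a candidate in Step 1, so
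\begin{equation}\label{opt}
J(\mu_k)-J^\star\leq\frac1Q+4\int_0^1d_k^2\,dt.
\end{equation}

Fix $t$, and let $d$ be the $i$-th largest of $d_1(t),\ldots,d_Q(t)$. Then $i$ points of the ball of radius $2$ in $\RR^n$ have mutual distances at least $d$. Comparing volumes gives $d\leq8i^{-1/n}$. Since $n\geq2$,
\[
\sum_{k=1}^Qd_k(t)^2\leq64\sum_{i=1}^Qi^{-2/n}\leq64\,Q^{1-2/n}(1+\ln Q).
\]
Averaging (\ref{opt}) over $k$ shows that Step 2 starts within $257\,Q^{-2/n}(1+\ln Q)$ of $J^\star$. Finally $Q^{-2/n}\eps^{-2}\leq\eps^{-2n/(n+2)}$, and Proposition \ref{desc} completes the proof. \hfill$\Box$

\section{Hard Problems with Two Modes}

We build a random function $F$ of finitely many variables and then realize it as the cost of a switched system.

The variables are arranged in levels $l=0,\ldots,m$. Each level has $K$ {\it registers} in $\RR^n$, and each register has to be placed in a well centered at a hidden point, its {\it key}. A key can be computed from the preceding key of its level and the last key of the level below. Placing a register also moves the level below to a new address, where it faces new keys. Completing level $m$ thus involves completing level $0$ a total of $K^m$ times.

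A well must be deep enough to pay for the loss of the $K$ wells below it, so its width grows by a factor $O(K^{1/2})$ per level. Hiding it costs a further factor $K^{1/n}$ per level. The construction therefore has size about $K^{m(1/2+1/n)}$, and this size becomes $1/\eps$.

Fix integers $n,K\geq2$ and $m\geq1$. In this section, constants denoted by $C$ or $c$ may depend on $n$ and $K$, but not on $m$ or on the keys. Put
\[
s_l:=(10^4K)^{l/2},\qquad a_l:=s_lK^{l/n},\qquad b_l:=s_l^2/a_l,\qquad r:=\frac1{8\sqrt n}.
\]
Because $n\geq2$,
\begin{equation}\label{scales}
1\leq b_l\leq s_l\leq a_l\leq s_l^2,\quad b_{l+1}\geq2b_l,\quad
100\sqrt K\leq\frac{a_{l+1}}{a_l}\leq10^4K.
\end{equation}

\subsection{Hidden Keys}

Let $e_k\in\RR^n$ be the first coordinate vector for even $k$ and the second for odd $k$. A {\it word of level $l$} is a sequence $w=(d_m,\ldots,d_{l+1})$ with entries in $\{0,\ldots,K-1\}$. The only word of level $m$ is the empty word $\emptyset$. The {\it address} of $w$ is
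\[
\bar Y_w:=40\sum_{k=l+1}^ma_{k-1}d_ke_k,
\]
and $|\bar Y_w|\leq40Ka_m$.

Distinct words of level $l$ have addresses at least $20a_l$ apart. Indeed, let $k$ be the largest index at which they differ. By (\ref{scales}), the $e_k$-components of their addresses differ by at least
\[
40a_{k-1}\Big(1-(K-1)\sum_{i\geq1}(10^4K)^{-i}\Big)\geq20a_l.
\]

Let $T(t):=2\,\mathrm{dist}(t,\mathbb Z)$, applied to vectors coordinatewise. For words $w$ of level $0$ and $1\leq j\leq K$, let the vectors $\xi_{w,j}$ be independent and uniform on $[0,1]^n$. For words of higher level define
\begin{equation}\label{keys}
\xi_{w,0}:=0,\qquad\xi_{w,j}:=T\big(\xi_{w,j-1}+\xi_{(w,j-1),K}\big),\quad1\leq j\leq K,
\end{equation}
where $(w,d)$ is $w$ with the entry $d$ appended. The keys of a word of level $l$ are
\[
\Gamma_{w,j}:=\bar Y_w+ra_l\xi_{w,j},\qquad1\leq j\leq K.
\]
The {\it well} of $\Gamma_{w,j}$ is the closed ball of radius $s_l$ around it. It lies within distance $9a_l/8$ of $\bar Y_w$.

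Let $\chi(v):=\exp(-|v|^2/(1-|v|^2))$ for $|v|<1$, and $\chi(v):=0$ otherwise. The unknown functions are
\[
W_{l,j}(X):=\sum_{w\text{ of level }l}\chi\big((X-\Gamma_{w,j})/s_l\big),\qquad X\in\RR^n.
\]
The summands have disjoint supports, so $0\leq W_{l,j}\leq1$.

A {\it probe} selects one point $X_{l,j}\in\RR^n$ for each pair $(l,j)$, and learns the value and all derivatives of $W_{l,j}$ there. It {\it hits} a key $\Gamma_{w,j}$ of level $l$ if $X_{l,j}$ lies in its well.

\begin{lemma}\label{hide}
A randomized adaptive strategy making $Q$ probes hits $\Gamma_{\emptyset,K}$ with probability at most $\frac14+Cm^2QK^{-m}$.
\end{lemma}
{\it Proof.} By conditioning on the seed we may assume that the strategy is deterministic. Extend it arbitrarily to answers for which it is undefined. Choose a word $w_0$ of level $0$ uniformly at random, independently of the keys, and let $w_l$ be its prefix of level $l$.

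Put $\xi:=\xi_{w_0,K}$. Call a key {\it marked} if $\xi$ enters its definition through (\ref{keys}), including $\Gamma_{w_0,K}$ itself. Marked keys belong to the words $w_l$, and $\Gamma_{\emptyset,K}$ is always marked.

Condition on $w_0$ and on all the level-$0$ vectors other than $\xi$. The unmarked keys are then fixed. For a marked key of positive level, exactly one summand in (\ref{keys}) is marked. For fixed $v'$, the map $v\mapsto T(v+v')$ preserves the uniform distribution on $[0,1]^n$. By induction, each marked key of level $l$ is conditionally uniform on a cube of side $ra_l$. A fixed point lies in its well with probability at most
\begin{equation}\label{prob}
\big(2s_l/(ra_l)\big)^n=(2/r)^nK^{-l}.
\end{equation}

Say that a probe {\it visits} a word $w$ of level $l$ if $|X_{l,j}-\bar Y_w|\leq2a_l$ for some $j$. Set
\[
A:=4(m+1)K(2/r)^n,\qquad t_l:=\lfloor K^l/A\rfloor.
\]
Besides the real run, consider the {\it dummy run} in which the summands of the marked keys are deleted from the functions $W_{l,j}$. Under the conditioning, its probes are fixed. Let $\mathcal E$ be the event that, for some $l$, one of its first $t_l$ visits to $w_l$ hits a marked key of level $l$. By (\ref{prob}),
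\[
\Pr(\mathcal E)\leq\sum_{l=0}^mt_lK(2/r)^nK^{-l}\leq\tfrac14.
\]

Now remove the conditioning. Let $\mathcal E_l$ be the event that the real run visits $w_l$ more than $t_l$ times. The real run is independent of $w_0$, and a probe visits at most $K$ of the $K^{m-l}$ words of level $l$. Markov's inequality gives
\[
\Pr(\mathcal E_l)\leq\frac{QK^{1+l-m}}{t_l+1}\leq QAK^{1-m}.
\]

Suppose that the real run hits a marked key. The two runs make the same probes up to and including the first such hit. If this hit is at level $l$, it is a visit to $w_l$, so $\mathcal E$ or $\mathcal E_l$ occurs. The total probability is at most $\frac14+(m+1)QAK^{1-m}$. \hfill$\Box$

\subsection{The Objective Function}

The variables are registers $X_{l,j}\in\RR^n$ and counters $y_{l,j}\in\RR$, for $0\leq l\leq m$ and $1\leq j\leq K$, together with $q_1,\ldots,q_m\in\RR$. We write
\[
Y_l:=\sum_{k=l+1}^mq_ke_k,\qquad X_{l,0}:=Y_l,\qquad y_{l,K+1}:=0.
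\]
The argument of $F$ is the vector $z:=(X_{l,j},\,a_ly_{l,j},\,q_l)$, which has at most $Cm$ coordinates. Note the scaling of the counters.

Let $\rho(t):=\sqrt{1+t^2}$. Then $|\rho'|<1$, $|\rho'(t)|\geq1/2$ for $|t|\geq1$, and
\begin{equation}\label{rho}
|t|\leq2|\rho'(t)|\quad\text{whenever}\quad|\rho'(t)|\leq1/2.
\end{equation}
Set $\delta:=1/(100nK^2)$ and $\Lambda:=4/\delta$. Fix smooth functions as follows.
\begin{itemize}
\item $\zeta:\RR^n\to[0,1]$ depends only on the first two coordinates. It equals $1$ when their norm is at most $5$ and $0$ when it is at least $7$, and $|\nabla\zeta|\leq1$.
\item $\psi:\RR\to[0,K+3]$ satisfies $0\leq\psi'\leq1$, $\psi(y)=1+y$ on $[-\frac12,K+1]$, and $\psi'(y)=0$ for $|y|\geq K+4$.
\item $\sigma:\RR\to[0,K]$ satisfies $0\leq\sigma'\leq4$, and $\sigma(y)=d$ when $|y-d|\leq\frac13$, for $d=0,\ldots,K$.
\item $g:\RR\to[0,1]$ equals $0$ for $y\leq K-\frac23$ and $1$ for $y\geq K-\frac13$.
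\item $T_l:\RR\to[0,1]$ is a mollification of $T$ with $|T_l-T|\leq\delta s_l/a_l$, $|T_l'|\leq2$ and $|T_l''|\leq Ca_l/s_l$.
\end{itemize}

Define
\[
G_{l,j}:=\zeta\big((X_{l,j}-X_{l,j-1})/a_l\big)\,W_{l,j}(X_{l,j})\in[0,1].
\]
If $|X_{l,j-1}-\bar Y_w|<3a_l$, the factor $\zeta$ equals $1$ on the well of $\Gamma_{w,j}$ and vanishes on the wells of all other words of level $l$. Consequently
\begin{equation}\label{local}
|X_{l,j-1}-\bar Y_w|\leq2a_l\quad\Longrightarrow\quad
G_{l,j}=\chi\big((X_{l,j}-\Gamma_{w,j})/s_l\big)\ \text{ near }z.
\end{equation}

The {\it targets} are $Z_{0,j}:=Y_0$ and, for $l\geq1$,
\begin{equation}\label{target}
Z_{l,j}:=Y_l+ra_l\,g(y_{l-1,1})\,
T_l\Big(\frac{X_{l,j-1}-Y_l}{ra_l}+\frac{X_{l-1,K}-Y_{l-1}}{ra_{l-1}}\Big).
\end{equation}
Let $F_0$ be the sum of the following terms, over all admissible $l$, $j$ and $i=1,\ldots,n$:
\begin{align}
&\Lambda s_l^2\,\rho\big(y_{l,j}-G_{l,j}\psi(y_{l,j+1})\big)&&\text{(counter terms)},\label{ct}\\
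&-s_l^2\,y_{l,1}&&\text{(reward terms)},\\
&\Lambda^2m^2a_l^2\,\rho\big((q_l-40a_{l-1}\sigma(y_{l,1}))/a_l\big)&&\text{(address terms, }l\geq1),\label{at}\\
&\tau_js_l\,\rho\big((X^i_{l,j}-Z^i_{l,j})/s_l\big)&&\text{(guide terms)}.
\end{align}
Here $\tau_j:=\tau(20n)^{-j}$, and $\tau\in(0,1]$ is chosen next.

Regard the $Y_l$ for a moment as independent variables. By (\ref{scales}) and (\ref{target}), the gradient of the sum of the guide terms with respect to any one of $X_{l,j}$, $Y_l$ or $a_ly_{l,1}$ has norm at most $C_1\tau$, where $C_1$ depends only on $n$ and $K$. Let $\chi_\delta>0$ be the minimum of $|\nabla\chi(v)|$ over $\delta\leq|v|\leq1-\delta$. Choose $\tau$, and then $\gamma>0$, so that
\begin{equation}\label{small}
C_1\tau\leq\min\Big\{\frac18,\frac{\chi_\delta}{20}\Big\},\qquad
\gamma\leq\min\Big\{\frac1{8K},\frac{\chi_\delta}{20\sqrt n},\frac{\tau_K}{20\sqrt n(K+4)}\Big\}.
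\end{equation}
Neither constant depends on $m$.

As a function of $X_{l,j}$, $a_ly_{l,j}$, $q_l$ and $Y_l$, each term $F_*$ of $F_0$ satisfies
\begin{equation}\label{der}
|F_*(0)|\leq Cm^2a_m^2,\qquad|\nabla F_*|\leq Cm^2a_m,\qquad\|\nabla^2F_*\|\leq Cm^2.
\end{equation}
Indeed, the first and second derivatives of the argument of $\rho$ are bounded by $C/s_l$ and $C/s_l^2$ in the counter and guide terms, and by $C/a_l$ and $C/a_l^2$ in the address terms.

It follows that $|\nabla_zF_0|_1\leq Cm^4a_m$. Fix $R=Cm^4a_m$ with the constant so large that
\[
R/8\geq1+\sup|\nabla_zF_0|_1,\qquad R/16\geq100Ka_m,
\]
for all keys. Let $\varphi$ be smooth, even and convex, with $\varphi''\leq1$, $\varphi=0$ on $[0,R/16]$, and $\varphi'=R/8$ on $[R/4,\infty)$. Finally,
\[
F(z):=F_0(z)+\sum_i\varphi(z^i).
\]

\subsection{Approximately Stationary Points}

An extremal need not be a local minimum. We must therefore locate all approximately stationary points of $F$, saddle points included.

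\begin{proposition}\label{crit}
If $|\nabla F(z)|_\infty\leq\gamma$, then $|X_{m,K}-\Gamma_{\emptyset,K}|\leq\delta s_m$.
\end{proposition}
{\it Proof.} Let $M_{l,j}$ be the derivative of the term (\ref{ct}) with respect to $y_{l,j}$, and let $\pi_l$ be the derivative of (\ref{at}) with respect to $q_l$. Let $\Xi_k$ be the gradient of the sum of all counter and guide terms with respect to $Y_k$. The only counter term containing $Y_k$ has index $(k,1)$. Hence
\begin{equation}\label{dq}
\frac{\partial F}{\partial q_l}=\pi_l+\sum_{k<l}e_l^\top\Xi_k+\varphi'(q_l),\qquad
|\Xi_k|\leq\frac{(K+3)|M_{k,1}|}{a_k}+1.
\end{equation}
The hypothesis gives $|\partial F/\partial y_{l,j}|\leq\gamma a_l\leq\gamma s_l^2$.

\smallskip
{\it Step 1: $\varphi$ does not act on the counters or on $q$.}
Suppose that $|y_{l,j}|\geq K+4$. Then $\psi'$, $\sigma'$ and $g'$ vanish at $y_{l,j}$. The argument of $\rho$ in (\ref{ct}) has the sign of $y_{l,j}$ and modulus at least $1$. Thus
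\[
\mathrm{sgn}(y_{l,j})\,\partial F/\partial y_{l,j}\geq(\Lambda/2-1)s_l^2,
\]
contradicting the hypothesis.

Suppose that $|q_l|\geq(40K+1)a_l$. Then $\mathrm{sgn}(q_l)\pi_l\geq\Lambda^2a_l/2$. The trivial bound $|M_{k,1}|\leq\Lambda s_k^2$ and (\ref{scales}) give $\sum_{k<l}|\Xi_k|\leq(K+4)\Lambda a_l$. By (\ref{dq}) this again contradicts the hypothesis. Therefore $\varphi'$ vanishes at all the coordinates $a_ly_{l,j}$ and $q_l$.

\smallskip
{\it Step 2: bounds at every level.}
We show by induction on $l$ that
\begin{equation}\label{M1}
|M_{l,1}-s_l^2|\leq s_l^2/2,\qquad|\Xi_l|\leq6Kb_l.
\end{equation}
The second bound follows from the first and (\ref{dq}). Let $l\geq1$ and assume both bounds below level $l$. Then (\ref{dq}) gives $|\pi_l|\leq13Kb_{l-1}$, and differentiating $F$ in $y_{l,1}$ gives
\begin{align*}
|M_{l,1}-s_l^2|&\leq160a_{l-1}|\pi_l|+(C_1\tau+\gamma)a_l\\
&\leq2080Ks_{l-1}^2+s_l^2/4\ \leq\ s_l^2/2.
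\end{align*}
For $l=0$ the same estimate holds without the $\pi_l$ term. This proves (\ref{M1}).

Differentiating in $y_{l,j+1}$, for $1\leq j<K$, gives
\begin{equation}\label{Mj}
|M_{l,j+1}-G_{l,j}\psi'(y_{l,j+1})M_{l,j}|\leq\gamma a_l.
\end{equation}
Thus $|M_{l,j}|\leq2s_l^2$ for all $j$, and (\ref{rho}) yields
\begin{equation}\label{res}
|y_{l,j}-G_{l,j}\psi(y_{l,j+1})|\leq4/\Lambda=\delta.
\end{equation}
Downward induction on $j$ gives $-\delta\leq y_{l,j}\leq(K+1-j)(1+\delta)$. In particular, at every counter we have $\psi(y)=1+y\geq\frac12$ and $\psi'(y)=1$.

\smallskip
{\it Step 3: an aligned level has an integer count.}
Say that level $l$ is {\it aligned} with a word $w$ of that level if $|Y_l-\bar Y_w|\leq\delta s_l$, and suppose that this holds. Call register $j$ {\it placed} if $|X_{l,j}-\Gamma_{w,j}|\leq\delta s_l$. The {\it count} of the level is the largest $d\in\{0,\ldots,K\}$ such that registers $1,\ldots,d$ are placed. We claim that
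\begin{equation}\label{count}
|y_{l,1}-d|\leq\tfrac13,\qquad
|X_{l,d+1}-\Gamma_{w,d+1}|\geq(1-\delta)s_l\quad\text{if }d<K.
\end{equation}

Note that $\chi(v)\geq1-2\delta$ for $|v|\leq\delta$, and $\chi(v)\leq2\delta$ for $|v|\geq1-\delta$. By (\ref{local}), $G_{l,i}\geq1-2\delta$ for $i\leq d$.

Suppose that $d<K$, and put $j:=d+1$. Then (\ref{M1}) and (\ref{Mj}) give
\[
M_{l,j}\geq\big(\tfrac12-K(4\delta+\gamma)\big)s_l^2\geq s_l^2/4.
\]
The gradient of $F$ with respect to $X_{l,j}$ has four parts.
\begin{itemize}
\item[(a)] By (\ref{local}), the counter term $(l,j)$ contributes
\[
-M_{l,j}\,\psi(y_{l,j+1})\,s_l^{-1}\,\nabla\chi\big((X_{l,j}-\Gamma_{w,j})/s_l\big).
\]
This is a nonnegative multiple of $X_{l,j}-\Gamma_{w,j}$.
\item[(b)] The counter term $(l,j+1)$, if there is one, contributes nothing when $|X_{l,j}-\bar Y_w|\leq2a_l$, by (\ref{local}). Otherwise $G_{l,j}=0$, so $|M_{l,j+1}|\leq\gamma a_l$ by (\ref{Mj}), and the contribution has norm at most $(K+3)\gamma$.
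\item[(c)] The guide terms contribute a vector of norm at most $C_1\tau$.
\item[(d)] The function $\varphi$ contributes nothing inside the well. Elsewhere, since $|\Gamma_{w,j}|<R/16$, its $i$-th coordinate is zero or has the sign of $X^i_{l,j}-\Gamma^i_{w,j}$.
\end{itemize}
If $\delta s_l\leq|X_{l,j}-\Gamma_{w,j}|\leq(1-\delta)s_l$, then (a) has norm at least $\chi_\delta/8$, while (b) and (d) vanish. By (\ref{small}) the gradient has norm greater than $\sqrt n\,\gamma$, which is impossible. This proves the second part of (\ref{count}), and shows that $G_{l,d+1}\leq2\delta$.

For any $d\leq K$, (\ref{res}) now gives $|y_{l,d+1}|\leq(2K+7)\delta$, and $|y_{l,i}-1-y_{l,i+1}|\leq(2K+7)\delta$ for $i\leq d$. Summing gives $|y_{l,1}-d|\leq(K+1)(2K+7)\delta\leq\frac13$.

\smallskip
{\it Step 4: alignment passes downwards.}
Suppose that each level $k>l$ is aligned with $(d_m,\ldots,d_{k+1})$ and has count $d_k<K$. We claim that level $l$ is aligned with $w:=(d_m,\ldots,d_{l+1})$.

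For $k>l$ we have $\sigma(y_{k,1})=d_k$ by (\ref{count}). By (\ref{local}), only guide terms contribute to $\Xi_k$, so $|\Xi_k|\leq1$. Using (\ref{M1}) for the levels up to $l$, we obtain from (\ref{dq}) that
\[
|\pi_k|\leq12Kb_l+m\leq13Kms_l\qquad(k>l).
\]
This bound is on the scale of level $l$, although $k$ may be much larger. By (\ref{rho}),
\[
|q_k-40a_{k-1}d_k|\leq\frac{2|\pi_k|}{\Lambda^2m^2}\leq\frac{26Ks_l}{\Lambda^2m}.
\]
Summing over $k>l$ gives $|Y_l-\bar Y_w|\leq26Ks_l/\Lambda^2\leq\delta s_l$.

\smallskip
{\it Step 5: the top count is $K$.}
Level $m$ is aligned with $\emptyset$. Suppose that its count is less than $K$. Descending by Steps 3 and 4, we reach a level $l$, aligned with some $w$ and with count $d<K$, such that either $l=0$, or level $l-1$ is aligned with $(w,d)$ and has count $K$. Put $j:=d+1$. We claim that, for every coordinate $i$,
\begin{equation}\label{acc}
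|Z^i_{l,j}-\Gamma^i_{w,j}|\leq\frac{s_l}{4\sqrt n}.
\end{equation}
For $l=0$ the left side is at most $\delta+r$, which suffices. For $l\geq1$ we have $g(y_{l-1,1})=1$. The argument of $T_l$ in (\ref{target}) differs from $\xi_{w,d}+\xi_{(w,d),K}$ by at most
\[
\frac{2\delta s_l}{ra_l}+\frac{2\delta s_{l-1}}{ra_{l-1}}
=\frac{2\delta(1+K^{1/n})s_l}{ra_l}.
\]
By (\ref{keys}), the left side of (\ref{acc}) is then at most $(2+4(1+K^{1/n}))\delta s_l\leq10K\delta s_l$. This proves (\ref{acc}).

By (\ref{count}), some coordinate satisfies $|X^i_{l,j}-\Gamma^i_{w,j}|\geq s_l/(2\sqrt n)$. Multiply $\partial F/\partial X^i_{l,j}$ by the sign of this difference, and use the decomposition of Step 3. Parts (a) and (d) are nonnegative, and (b) is at least $-(K+3)\gamma$.

In part (c), the guide term $(l,j,i)$ contributes at least $\tau_j\rho'(1/(4\sqrt n))\geq\tau_j/(5\sqrt n)$, by (\ref{acc}). The guide term $(l,j+1,i)$, if there is one, contributes at least $-2\tau_{j+1}\geq-\tau_j/(10\sqrt n)$. The guide terms of level $l+1$ contribute nothing, because $g(y_{l,1})=0$. No other guide term contains $X^i_{l,j}$. Hence
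\[
\Big|\frac{\partial F}{\partial X^i_{l,j}}\Big|\geq\frac{\tau_K}{10\sqrt n}-(K+3)\gamma>\gamma,
\]
a contradiction. So all the registers of level $m$ are placed. \hfill$\Box$

\subsection{Realization as a Switched System}

The number of variables of $F$ grows with $m$. A trajectory can nevertheless evaluate $F$ with a fixed number of states, because only a few variables are needed at any one time.

Put $S_l:=q_l+q_{l+2}+\cdots$ for $1\leq l\leq m$, and $S_l:=0$ for $l>m$. Then
\[
q_l=S_l-S_{l+2},\qquad Y_l=S_{l+1}e_{l+1}+S_{l+2}e_{l+2}.
\]
The {\it stored numbers} are the coordinates of the registers, the numbers $a_ly_{l,j}$, and $S_1,\ldots,S_m$. They are related to $z$ by an invertible linear map.

List the terms of $F$ by levels, from $m$ down to $0$. Within level $l$, for $j=K,\ldots,1$, list the counter term $(l,j)$ followed by the guide terms $(l,j,1),\ldots,(l,j,n)$. Then list the reward and address terms. Insert each $\varphi(z^i)$ directly after a term that already uses the stored numbers determining $z^i$.

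A stored number is {\it live} from its first use in the list to its last. While the terms of index $(l,j)$ are being listed, only the following can be live:
\begin{itemize}
\item At most $n+2$ coordinates of $X_{l,j}$ and $X_{l,j-1}$ together. Indeed, $\zeta$ uses only two coordinates of $X_{l,j-1}$. The guide term $(l,j,i)$ is the last use of $X^i_{l,j}$ in $F_0$ and, for $i>2$, the first use of $X^i_{l,j-1}$.
\item The $n$ coordinates of $X_{l-1,K}$.
\item The four counters with indices $(l,j)$, $(l,j+1)$, $(l,1)$ and $(l-1,1)$.
\item The three numbers $S_l$, $S_{l+1}$ and $S_{l+2}$.
\end{itemize}
The reward and address terms need no others. So at most $D=2n+9$ numbers are live at once. At its first use, each stored number can therefore be assigned one of $D$ state coordinates that no other live number occupies.

\begin{lemma}\label{real}
There are a model of rank $n$, with $D=2n+9$ and $U=\{-1,1\}$, and a known affine map $\mu\mapsto z(\mu)$, with the following properties. Every choice of keys defines an instance with smooth $f=B(t)u$ and $L=L(t,x)$. A sweep of this instance can be answered from one probe. Moreover,
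\[
\theta(\mu)\geq-c\,m^{-17}a_m^{-1}\quad\Longrightarrow\quad|\nabla F(z(\mu))|_\infty\leq\gamma.
\]
\end{lemma}
{\it Proof.} Divide $[0,1]$ into $N\leq Cm$ equal slots. There is a {\it cost slot} for each term, in the listed order. There is also a {\it write slot} for each stored number, placed between the cost slot of its first use and the preceding cost slot.

Fix a smooth $\omega\geq0$ with compact support in $(0,1)$ and integral $1$. Choose $c_\omega\in(0,1]$ so that $c_\omega\omega$ and its first three derivatives are bounded by $1/2$. For the slot $[i/N,(i+1)/N]$ put $\omega_i(t):=\omega(Nt-i)$. Set
\[
V:=2mRN^4/c_\omega,\qquad E:=c_2(mV)^{-2},
\]
where $c_2>0$ is a small constant.

In a write slot, $L=0$, and $B(t)$ is $c_\omega N^{-3}\omega_i(t)$ times the unit vector of the assigned coordinate. The control can thus change that coordinate of $Vx$ by any amount in $[-2mR,2mR]$. Its value at the end of the slot defines the stored number. This defines $z(\mu)$.

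In the cost slot of a term $F_*$, put $B=0$ and
\[
L(t,x):=E\,\omega_i(t)\,F_*(Vx),
\]
where $F_*$ reads the stored numbers from their assigned coordinates. The state is constant in such a slot, so
\begin{equation}\label{JF}
J(\mu)=\frac EN\,F(z(\mu)).
\end{equation}
Since $V\geq R\geq m^4a_m$, the bounds (\ref{der}) and those on $\varphi$ give Assumption \ref{ass}(1) when $c_2$ is small.

The keys enter only in the slots of the counter terms. In the slot of the counter term $(l,j)$, let $P(t)$ select the $n$ coordinates holding $X_{l,j}$, and put
\[
W(t,v,u):=c_3(s_l/V)^2\,W_{l,j}(Vv).
\]
Here $c_3>0$ is a constant chosen so that $W_v$ is $1$-Lipschitz. In all other slots put $P=0$ and $W=0$. Substituting $W_{l,j}=V^2W/(c_3s_l^2)$ in (\ref{ct}) puts the data in the form (\ref{model}), with $\Phi$ independent of the keys. The Lipschitz constant of $\Phi$ in its last argument is at most $CEV^2\leq Cc_2$. Hence Assumption \ref{ass}(2) also holds for small $c_2$.

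The dynamics are known, and a trajectory evaluates each $W_{l,j}$ at the single point $X_{l,j}$. So one probe answers a sweep.

Let $\mathcal Z$ be the range of $z(\cdot)$. If $|z|_\infty\leq R$, then all stored numbers are bounded by $mR$, and so $z\in\mathcal Z$. By Proposition \ref{exp} and (\ref{JF}), with $z=z(\mu)$,
\[
-\frac NE\,\theta(\mu)=\max_{z'\in\mathcal Z}\nabla F(z)^\top(z-z').
\]
If $|z|_\infty>R/4$, the choice $z'=0$ shows that the maximum is at least
\[
|z|_\infty\big(R/8-|\nabla_zF_0(z)|_1\big)\geq R/4.
\]
If $|z|_\infty\leq R/4$, the maximum is at least $(R/4)|\nabla F(z)|_\infty$. As $\gamma<1$, the inequality $\theta(\mu)\geq-\gamma ER/(4N)$ therefore implies $|\nabla F(z)|_\infty\leq\gamma$. Finally, $V\leq Cm^5R$ and $R\leq Cm^4a_m$ give $\gamma ER/(4N)\geq c\,m^{-17}a_m^{-1}$. \hfill$\Box$

\medskip
{\it Proof of Theorem \ref{low}.} Choose $K$ so large that
\[
\kappa_K:=\frac{\ln K}{\ln100+(\frac12+\frac1n)\ln K}>\kappa.
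\]
This is possible because $\kappa_K\to2n/(n+2)$ as $K\to\infty$. Note that $K^m=a_m^{\kappa_K}$.

Given a small $\eps$, let $m$ be the largest integer with $c\,m^{-17}a_m^{-1}\geq\eps$, where $c$ is the constant of Lemma \ref{real}. Then $m=O(\ln(1/\eps))$ and $K^m=\eps^{-\kappa_K+o(1)}$. Use the model of that lemma with random keys.

A method making at most $\eps^{-\kappa}$ sweeps yields a strategy making as many probes. Add one more probe at the registers of its output. If the output is an $\eps$-extremal, this last probe hits $\Gamma_{\emptyset,K}$, by Lemma \ref{real} and Proposition \ref{crit}. By Lemma \ref{hide}, the probability of this is at most
\[
\tfrac14+Cm^2(\eps^{-\kappa}+1)K^{-m}=\tfrac14+o(1),
\]
which is less than $1/2$ for small $\eps$. \hfill$\Box$

\medskip
Two remarks concern the scope of the lower bound.

1). It remains valid if a sweep returns derivatives of all orders. It also remains valid if a sweep may be exchanged for an evaluation of the data at an arbitrary point $(t,x,u)$, since one probe answers either request. So it covers methods whose iterates violate the state equation, when these are charged per evaluation.

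2). Appending $t$ to the state turns the hard problems into smooth autonomous problems with $2n+10$ states, which satisfy Assumption 1.1 of \cite{HWJE}.

\medskip
The construction has the following consequence for nonlinear programming.

\begin{corollary}
For every $\kappa<2$ there is $C$ such that the following holds for all small $\eps$, with $d=\lceil C\ln(1/\eps)\rceil$. Consider the smooth functions $\Psi:\RR^d\to\RR$ with $\|\nabla^2\Psi\|\leq1$ and $\Psi(0)-\inf\Psi\leq1$. A randomized method that finds a point with $|\nabla\Psi|\leq\eps$ for each of them, with probability at least $1/2$, needs more than $\eps^{-\kappa}$ evaluations of $\Psi$ and its derivatives in the worst case.
\end{corollary}
{\it Proof.} Fix $n$ and $K$ with $\kappa_K>\kappa$. By (\ref{der}), $\|\nabla_z^2F\|\leq Cm^5$ and $F(0)\leq Cm^3a_m^2$. The counter term $(l,1)$ and the reward term of level $l$ add up to at least $-(K+3)s_l^2$, and all other terms are nonnegative.

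Hence $\Psi(v):=F(Rv)/(C'm^5R^2)$ belongs to the stated class for a suitable $C'$, after idle variables are added. Take the largest $m$ with $C'm^5R\eps\leq\gamma$. Then $|\nabla\Psi|\leq\eps$ implies $|\nabla F|_\infty\leq\gamma$, and $K^m=\eps^{-\kappa_K+o(1)}$. One probe answers an evaluation, so Proposition \ref{crit} and Lemma \ref{hide} apply as before. \hfill$\Box$

\section{Conclusions}

Under Assumption \ref{ass}, the worst-case number of sweeps needed to find an $\eps$-extremal in models of rank $n\geq2$ is $\eps^{-2n/(n+2)+o(1)}$, and two modes suffice for the lower bound. In terms of this exponent, all that can be gained over the Hamiltonian-based algorithm is gained by a better choice of its initial control. The case $n=1$, and the exact exponent of the black-box model in a given dimension, are not settled here.

\end{document}
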